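# How bilinear is a sufficiently bilinear game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abernethy, Lai and Wibisono proved linear last-iterate convergence for "sufficiently bilinear" min-max problems, whose cross-derivative is large and well conditioned. An exactly bilinear game needs no conditioning assumption, since one batch of gradient queries reveals its matrix. We determine how much of this survives. Let the objective on $\mathbb R^d\times\mathbb R^d$ be $L$-smooth in each player separately, and let its cross-derivative have singular values at least $\gamma\ge 2L$. We assume no upper bound on the cross-derivative, no convexity and no Lipschitz Hessian. For large $d$ and $\epsilon\le 1/d$, finding the critical point to relative accuracy $\epsilon$ takes
$$\Theta\left(1+\frac{\log(1/\epsilon)}{\log\left(1+\gamma/(L\log d)\right)}\right)$$
rounds of randomized parallel queries, and
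$$\Theta\left(d+\frac{\log(1/\epsilon)}{\log\big(1+\sqrt{\gamma/(Ld)}\big)}\right)$$
deterministic gradient queries. For $\gamma=2L$ these are $\Theta(\log d\cdot\log(1/\epsilon))$ and $\Theta(d+\sqrt d\log(1/\epsilon))$. The method also gives last-iterate rates for convex-concave problems that do not depend on the strength of the coupling.

## 1 Introduction

This paper is about the oracle complexity of the unconstrained problem
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} g(x,y).$$
The simplest instance is the bilinear game $x^\top Cy$, possibly with linear terms. Gradient descent/ascent diverges on it, but the game is easy to solve. A single batch of $d+1$ gradients reveals $C$, and the rest is linear algebra, whatever the condition number of $C$.

Abernethy, Lai and Wibisono [ALW19] introduced a nonlinear class around this example. They take $g$ to be $L$-smooth in each player, with the singular values of $\nabla^2_{xy}g$ in $[\gamma,\Gamma]$. When no lower bound on the players' own curvature is used, their *sufficiently bilinear* condition reads $\gamma^2>2L\Gamma$, which implies $\gamma>2L$. Under this condition and higher-order smoothness, Hamiltonian Gradient Descent (HGD) converges linearly. The guarantee requires at least order $(\Gamma/\gamma)^2\log(1/\epsilon)$ iterations.

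The examples in [ALW19] are mostly a fixed bilinear term plus a smooth perturbation. The definition is more general, because it lets the cross-derivative vary from point to point. This suggests a question:

> *Is a sufficiently bilinear game close to an actual bilinear game, and can it be solved like one, at a cost independent of $\Gamma$?*

**Our Contribution.** We answer both parts up to absolute constants. First, separate smoothness forces the gradient of $g$, on any ball of radius $R$, to lie within $O(LR\log d)$ of the gradient of a bilinear game. The logarithm is necessary, and a suitable matrix can be learned from one batch of $O(d\log d)$ gradients.

Second, we use the learned matrix in a splitting method whose rate does not involve $\Gamma$, and we prove matching lower bounds for both rounds and queries. In particular, a constant number of parallel rounds per digit of accuracy is possible exactly when $\gamma=\Omega(L\log d)$. The round lower bound holds even if each query returns all derivatives of $g$, so it covers HGD and Newton-type methods.

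Section 2 gives definitions and earlier work. Section 3 presents the algorithm and the main theorems. Section 4 proves the upper bounds, with two lemmas deferred to Appendix A. Section 5 treats gradient norms and convex-concave objectives. The lower bounds are proved in Appendix B.

## 2 Background

### 2.1 Preliminaries

Norms are Euclidean or operator norms, $\mathbb B(z,r)$ is a closed ball, and logarithms are natural. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute. Throughout, $d\ge2$ and $L>0$.

**Definition 2.1.** A $C^2$ function $g$ is *separately $L$-smooth* if $\|\nabla^2_{xx}g\|\le L$ and $\|\nabla^2_{yy}g\|\le L$ everywhere. For $\gamma\ge2L$, the class $\mathcal G(L,\gamma)$ consists of the separately $L$-smooth functions with $\sigma_{\min}(\nabla^2_{xy}g)\ge\gamma$ everywhere.

**Notation.** We write $z=(x,y)$ and $\xi=(\nabla_xg,-\nabla_yg)$. For the game $x^\top Cy$ this vector field is $z\mapsto K_Cz$, where
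$$K_C=\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix}.$$
For unit vectors $u,v$ and a scale $s>0$, the *mixed difference* of $g$ is
$$c_s(z;u,v)=\frac{g(x+su,y+sv)-g(x+su,y)-g(x,y+sv)+g(x,y)}{s^2}.$$
For a bilinear game it equals $u^\top Cv$.

**Definition 2.2.** A matrix $C$ is an *$\alpha$-model* of $g$ on $\mathbb B(z_0,R)$ if $|u^\top Cv-c_R(z_0;u,v)|\le\alpha L$ for all unit vectors $u,v$.

### 2.2 Notions of convergence and cost

The Hadamard–Lévy theorem says that a $C^1$ map of $\mathbb R^n$ to itself, whose Jacobian has all singular values at least $c>0$, is a diffeomorphism with $1/c$-Lipschitz inverse. For $g\in\mathcal G(L,\gamma)$ we have $\sigma_{\min}(\nabla\xi)\ge\gamma-L$. Hence $g$ has a unique critical point $z^*$, and
$$\|\xi(z)-\xi(z')\|\ge\tfrac\gamma2\|z-z'\|.\tag{1}$$
As in [ALW19], the goal is to find this point. It is the min-max solution whenever one exists.

An algorithm receives $L,\gamma,z_0$ and $R\ge\|z_0-z^*\|$. It must return an *$\epsilon$-solution*, meaning a point within $\epsilon R$ of $z^*$. A *query* returns $g$ and $\nabla g$ at a point. A *round* is a batch of queries chosen using only earlier rounds. Computation between queries is not counted.

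### 2.3 Related work

**Dimension-free rates.** Grimmer et al. [GLWM23] showed that strong interaction between the players makes a damped proximal point method converge linearly without convexity. Lemma 4.5 is a version of their idea. An extragradient analogue appears in [HLG22]. Su, Zhang and Zhao [SZZ26] remove the Lipschitz Hessian assumption for all uniformly nondegenerate objectives. Their result gives $O((\Gamma/\gamma)^2\log(1/\epsilon))$ queries on $\mathcal G(L,\gamma)$ when $\Gamma$ is finite.

The lower bounds of [IAGM20, ZHZ22, PDD+27] grow at least linearly with the coupling constant, and they allow the dimension to grow with it. We fix the dimension and let the coupling be arbitrary. Dimension-free methods still use fewer queries when $\Gamma/\gamma$ is small and $d$ is very large.

**Using the cross-derivative.** Competitive Gradient Descent [SA19] treats the local cross-derivative implicitly in order to tolerate strong interaction. Our inner iteration is Tseng's splitting [Tse00], with a learned matrix in the implicit part. Reusing one matrix for many steps is the idea behind lazy Hessians [DCJ23], where the Hessian is assumed Lipschitz.

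**Approximation and lower-bound techniques.** Brudnyi and Kalton [BK00] proved that a function on the Euclidean ball with bounded third differences is within $O(\log d)$ of a quadratic, and that this is sharp. Theorem 3.1 is a close relative of their result, and its extremal example adapts the Kalton–Peck map [KP79]. Our contribution is the estimator and the complexity bounds. The lower bounds use resisting oracles [NY83] and chains of hidden random directions [Nem94, BJL+19, CDHS20].

## 3 Learned Bilinear Splitting

The algorithm, Learned Bilinear Splitting (LBS), runs in epochs with a parameter $m\ge1$. An epoch starts from $z_0$ and $R\ge\|z_0-z^*\|$, and its last iterate is within $e^{-m}R$ of $z^*$.

1. Use one batch of queries to learn an $\alpha$-model $C$ on $\mathbb B(z_0,8R)$. Put $\Lambda_0=45L(\alpha+m)$.
2. If $\gamma>100\Lambda_0$, iterate $z\leftarrow z-K_C^{-1}\xi(z)$.
3. Otherwise, repeatedly replace the current point $w$ by an approximate zero of $F(z)=\xi(z)+\lambda(z-w)$, where $\lambda=5\gamma/8$. Compute it from $z^{(0)}=w$ by
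$$\hat z^{(k)}=z^{(k)}-\tau\big((1+\tau\lambda)I+\tau K_C\big)^{-1}F(z^{(k)}),\qquad z^{(k+1)}=z^{(k)}-\tau F(\hat z^{(k)}).\tag{2}$$

Section 4 specifies $\alpha$, $m$, the step-size $\tau$ and the iteration counts. The linear algebra consists of one matrix factorization per epoch and $O(d^2)$ operations per step.

### 3.1 Convergence rates and lower bounds

The first theorem measures the distance to a bilinear game.

**Theorem 3.1.** *Let $g$ be separately $L$-smooth. For every ball $\mathbb B(z_0,R)$ there is a matrix $C$ such that*
$$\sup_{z\in\mathbb B(z_0,R)}\|\xi(z)-\xi(z_0)-K_C(z-z_0)\|=O(LR\log d).$$
*For large $d$, every ball and every $\gamma\ge2L$, some $g\in\mathcal G(L,\gamma)$ makes this supremum $\Omega(LR\log d)$ for all $C$.*

The two main results share the following assumption.

**Assumption 3.2.** The dimension $d$ exceeds a sufficiently large absolute constant, $\gamma\ge2L$, and $0<\epsilon\le1/d$.

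**Theorem 3.3 (Queries).** *Under Assumption 3.2, the optimal worst-case number of queries for a deterministic algorithm to find an $\epsilon$-solution on $\mathcal G(L,\gamma)$ is*
$$\Theta\left(d+\frac{\log(1/\epsilon)}{\log\big(1+\sqrt{\gamma/(Ld)}\big)}\right).$$
*Deterministic LBS attains this bound.*

**Theorem 3.4 (Rounds).** *Under Assumption 3.2, let*
$$T=1+\frac{\log(1/\epsilon)}{\log\left(1+\gamma/(L\log d)\right)}.$$
*On every $g\in\mathcal G(L,\gamma)$, randomized LBS finds an $\epsilon$-solution with probability at least $2/3$ in $O(T)$ rounds of $O(d\log(d\log(1/\epsilon)))$ queries.*

*Every randomized algorithm with this success guarantee and at most $\exp(d^{1/10})$ queries per round needs $\Omega(T)$ rounds. This holds even if $g$ is $C^\infty$ and each query returns all derivatives.*

We do not determine the randomized query complexity or the deterministic round complexity.

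### 3.2 Explanation of the rates

Separate smoothness does not bound the cross-derivative, but it limits how fast the mixed difference can drift. Changing the scale by a factor $e$ changes it by at most $2L$. A random direction has correlation about $d^{-1/2}$ with a given vector. There are order $\log d$ scales between $d^{-1/2}$ and $1$, so a coupling of strength $L\log d$ can be hidden along a direction that the algorithm has not yet found. This quantity takes the place of $\Gamma$ in Theorem 3.4.

The same drift explains Theorem 3.3. Suppose $\gamma\le Ld$. A model costs about $d$ queries, and its error grows to about $Lm$ while the distance to $z^*$ shrinks by $e^{-m}$. An epoch therefore costs about $d+m^2L/\gamma$ queries. Balancing the two terms gives $\sqrt{dL/\gamma}$ queries per digit.

## 4 Proofs of the upper bounds

### 4.1 Bilinear models of separately smooth functions

In this subsection $g$ is only assumed to be separately $L$-smooth.

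**Lemma 4.1.** *Fix unit vectors $u,v$ and write $c_s(z)=c_s(z;u,v)$.*

*(a) Both $u^\top[\nabla_xg(x,y+sv)-\nabla_xg(x,y)]/s$ and $v^\top[\nabla_yg(x+su,y)-\nabla_yg(x,y)]/s$ are within $L$ of $c_s(z)$.*

*(b) $|c_s(z)-c_{s'}(z)|\le2L|\log(s/s')|$.*

*(c) $|c_s(z)-c_s(z')|\le2L(\|x-x'\|+\|y-y'\|)/s$.*

*Proof.* Let
$$E(s_1,s_2)=g(x+s_1u,y+s_2v)-g(x+s_1u,y)-g(x,y+s_2v)+g(x,y).$$
This function vanishes on both axes, and $|\partial_1^2E|,|\partial_2^2E|\le2L$. By Taylor's theorem, both $s\,\partial_1E(0,s)$ and $s\,\partial_1E(s,s)$ are within $Ls^2$ of $E(s,s)$. The symmetric statements hold in the second variable. The first estimate is (a). The second gives
$$|\partial_sc_s|=s^{-3}\,|s\,\partial_1E(s,s)+s\,\partial_2E(s,s)-2E(s,s)|\le2L/s,$$
which proves (b). Finally, $s^2\nabla_xc_s$ is the difference of two increments of $\nabla_xg$ along $(su,0)$. So $\|\nabla_xc_s\|\le2L/s$, and likewise for $y$. ∎

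A model controls the nonlinear part $N(z)=\xi(z)-K_Cz$ at every smaller scale.

**Lemma 4.2.** *Let $C$ be an $\alpha$-model on $\mathbb B(z_0,R)$. For $z,z'$ in this ball at distance $t>0$,*
$$\|N(z)-N(z')\|\le3Lt\,\big(\alpha+4+\log(2R/t)\big).$$
*Consequently, if $0<\eta\le R$ and $\Lambda\ge3L(\alpha+4+\log(2R/\eta))$, then on this ball*
$$\|N(z)-N(z')\|\le\Lambda\|z-z'\|+2L\eta.\tag{3}$$

*Proof.* Write $y'-y=sv$ with $v$ a unit vector and $s\le t\le2R$. If $s>0$, apply Lemma 4.1(a), change the scale from $s$ to $R$, and move the base point to $z_0$. This gives
$$\|\nabla_xg(x,y')-\nabla_xg(x,y)-C(y'-y)\|\le Ls\big(\alpha+4+2\log(4R/s)\big).$$
The right side increases with $s$, so we may replace $s$ by $t$. Changing $x$ to $x'$ adds at most $Lt$. The other block is symmetric, so the total is at most $\sqrt2Lt(\alpha+5+2\log(4R/t))$. This implies the first claim. For (3), use $t\log(\eta/t)\le\eta/e$. ∎

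**Lemma 4.3.** *On any ball, one batch of queries suffices to compute either of the following:*

*(a) a $(2\sqrt d+1)$-model, deterministically, from $d+1$ queries;*

*(b) a $(48\log d+56)$-model, with probability at least $1-\delta$, from $2d\lceil\log(d/\delta)\rceil$ queries.*

The proof is in Appendix A.1. Lemmas 4.2 and 4.3(b) give the upper bound in Theorem 3.1.

### 4.2 The upper bounds in Theorems 3.3 and 3.4

The next lemma, proved in Appendix A.2, shows that the speed of (2) does not depend on $\|C\|$.

**Lemma 4.4.** *Let $\lambda\ge0$, and let $F(z)=\xi(z)+\lambda(z-w)$ be $\mu$-strongly monotone with zero $p$. Suppose that (3) holds on $\mathbb B(p,2r)$, with $\Lambda\ge2\mu$ and $2L\eta\le\mu r$. Run (2) with $\tau=1/(2\Lambda)$ from a point of $\mathbb B(p,r)$. Then every $\hat z^{(k)}$ lies in $\mathbb B(p,2r)$, and*
$$\|z^{(k)}-p\|^2\le\Big(1-\frac\mu{2\Lambda}\Big)^kr^2+2\Big(\frac{L\eta}\mu\Big)^2.$$

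**Lemma 4.5.** *Let $g\in\mathcal G(L,\gamma)$ and $\lambda=5\gamma/8$. Then $F(z)=\xi(z)+\lambda(z-w)$ is $\gamma/8$-strongly monotone, and its zero $p$ satisfies $\|p-z^*\|\le0.93\|w-z^*\|$.*

*Proof.* The symmetric part of $\nabla\xi$ has norm at most $L\le\gamma/2$, which gives strong monotonicity. The skew part has singular values at least $\gamma$. Therefore
$$\sigma_{\min}(\nabla F)\ge\sqrt{\gamma^2+\lambda^2}-L\ge(\sqrt{89}-4)\gamma/8.$$
This bounds the Lipschitz constant of $F^{-1}$. Now use $F(z^*)-F(p)=\lambda(z^*-w)$ and $5/(\sqrt{89}-4)<0.93$. ∎

**Lemma 4.6.** *Let $g\in\mathcal G(L,\gamma)$ and $q=\gamma/(L(\alpha+m))$. Given its $\alpha$-model, an epoch of LBS reaches distance $e^{-m}R$ from $z^*$ using $O(1+m/\log(1+q))$ further queries.*

*Proof.* Put $\eta=10^{-3}e^{-m}R$. By Lemma 4.2, inequality (3) holds on $\mathbb B(z_0,8R)$ for every $\Lambda\ge\Lambda_0$. Suppose that the current point $w$ is within $\rho$ of $z^*$, where $e^{-m}R\le\rho\le R$.

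First let $\gamma\le100\Lambda_0$. Take $\mu=\gamma/8$, $r=2\rho$ and $\Lambda=\max\{\Lambda_0,\gamma/4\}\le25\Lambda_0$. Lemma 4.5 gives $\|w-p\|\le r$ and $\mathbb B(p,2r)\subset\mathbb B(z_0,6R)$. So Lemma 4.4 applies, and its additive term is at most $32\eta^2$. After $O(\Lambda/\gamma)=O(1/q)$ steps, the iterate is within $0.02\rho$ of $p$ and hence within $0.95\rho$ of $z^*$. Repeating this $O(m)$ times costs $O(m/q)$ queries, and $q\ge\log(1+q)$.

Now let $\gamma>100\Lambda_0$, so that $q>4500$. Apply (1) and (3) to $z_0$ and a point at distance $R$ from it. This gives $\sigma_{\min}(K_C)\ge\gamma/2-2\Lambda_0\ge\gamma/4$. The next iterate $w^+$ satisfies
$$\|w^+-z^*\|=\|K_C^{-1}(N(w)-N(z^*))\|\le8\Lambda_0\rho/\gamma=360\rho/q.$$
Since $\log(q/360)=\Omega(\log(1+q))$, the claim follows. ∎

*Upper bound in Theorem 3.3.* Let $q_1=\sqrt{\gamma/(Ld)}$, $\nu=\log(1+q_1)$ and $m=d\nu$. Use Lemma 4.3(a). Since $q_1\ge d^{-1/2}$, we have $m\ge\sqrt d/2$ and $\alpha\le6m$. Hence $q\ge q_1^2/(7\nu)\ge q_1/7$, and $\log(1+q)\ge\nu/7$. Each epoch costs $O(d)$ queries, and $\lceil\log(1/\epsilon)/(d\nu)\rceil$ epochs suffice. ∎

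*Upper bound in Theorem 3.4.* Let $q_2=\gamma/(L\log d)$, $\nu=\log(1+q_2)$ and $m=\log d+\nu$. Run $J=\lceil\log(1/\epsilon)/m\rceil$ epochs, using Lemma 4.3(b) with $\delta=1/(3J)$. All models are valid with probability at least $2/3$. We have
$$q=\Omega\big(q_2/(1+\nu)\big)=\Omega\big(\min\{q_2,\sqrt{q_2}\}\big),$$
so $\log(1+q)=\Omega(\nu)$. Each epoch takes $O(m/\nu)$ rounds. The total is $O((\log(1/\epsilon)+m)/\nu)$, which is $O(T)$ because $\epsilon\le1/d$. ∎

## 5 Extensions of LBS results

**Gradient norm.** The rates in [ALW19] are stated for $\|\xi\|$. A small distance to $z^*$ does not imply a small gradient when the coupling is unbounded, but one implicit step repairs this.

**Corollary 5.1.** *For $\epsilon\le1/(4d)$, Theorems 3.3 and 3.4 also hold for the goal $\|\xi(z)\|\le\epsilon\|\xi(z_0)\|$.*

*Proof.* By (1) we may take $R=2\|\xi(z_0)\|/\gamma$. Find $z$ within $\rho=\epsilon'R$ of $z^*$, and learn a deterministic model on $\mathbb B(z,3\rho)$. Then (3) holds with $\eta=\rho$ and $\Lambda=\Theta(L\sqrt d)$. Compute $\hat z$ by (2) with $\lambda=0$ and $\tau=1/(2\Lambda)$.

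The identities (4) of Appendix A.2, which do not use monotonicity, give $\|\hat z-z^*\|\le2\rho$ and
$$\|\xi(\hat z)\|=O(\Lambda\rho)=O(\sqrt d\,\epsilon')\|\xi(z_0)\|.$$
Taking $\epsilon'=\Theta(\epsilon/\sqrt d)$ changes the bounds only by constants.

Conversely, the hard instances in Appendices B.3 and B.4 have $z_0=0$ and $\|\xi(0)\|\le2\gamma R$. On them, (1) shows that a point meeting the gradient goal is a $4\epsilon$-solution. ∎

**Convex-concave objectives.** Section 4.1 used no lower bound on the cross-derivative. The method therefore applies to convex-concave problems with no assumption at all on the coupling.

**Theorem 5.2.** *Let $g$ be convex-concave and separately $L$-smooth, with a min-max solution $z^*\in\mathbb B(z_0,R)$. Let $0<\epsilon\le1/2$. Each of the following can be achieved with probability at least $2/3$.*

*(a) If $g$ is $\mu$-strongly convex-strongly concave, an $\epsilon$-solution is found in $O\big(\frac L\mu\log\frac{dL}\mu\log\frac1\epsilon\big)$ rounds of $O(d\log(d\log(2/\epsilon)))$ queries.*

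*(b) In general, one batch of $O(d\log d)$ queries followed by $O(\epsilon^{-1}\log^2(d/\epsilon))$ steps of (2) gives a last iterate with $\|\xi(\hat z)\|\le\epsilon LR$.*

*Proof.* In both parts, use Lemma 4.3(b) on $\mathbb B(z_0,3R)$ and Lemma 4.4 with $r=R$.

For (a), take $\lambda=0$ and $\eta=\mu R/(4L)$, so that $\Lambda=O(L\log(dL/\mu))$. Then $O(\Lambda/\mu)$ steps halve the distance bound. Repeat with a new model, and take a union bound over the models.

For (b), take $w=z_0$ and $\lambda=\mu=\epsilon L/6$. Monotonicity gives $\langle z_0-p,p-z^*\rangle\ge0$, so $\|z_0-p\|\le R$. Put $\eta=R(\epsilon/d)^c$ for a large absolute constant $c$. Then $\Lambda=O(L\log(d/\epsilon))$ and $\sqrt2L\eta/\mu\le\epsilon LR/(16\Lambda)$.

After the stated number of steps, consecutive iterates lie within $\epsilon LR/(8\Lambda)$ of $p$. Hence $\|F(\hat z^{(k)})\|=2\Lambda\|z^{(k+1)}-z^{(k)}\|\le\epsilon LR/2$. Also $\lambda\|\hat z^{(k)}-z_0\|\le3\lambda R=\epsilon LR/2$. ∎

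## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.3

Replacing $g$ by $g(z_0+Rz)/R^2$, we may assume that $z_0=0$ and $R=1$. Let $\phi(y)=\nabla_xg(0,y)$.

**(a)** Define $Ce_j=\phi(e_j)-\phi(0)$. Fix a unit vector $u$ and put $r=\nabla_yg(u,0)-\nabla_yg(0,0)$. By Lemma 4.1(a), both $u^\top Ce_j$ and $r_j$ are within $L$ of $c_1(0;u,e_j)$. Hence $\|C^\top u-r\|\le2L\sqrt d$. The same lemma gives $|v^\top r-c_1(0;u,v)|\le L$ for every unit $v$, which proves (a).

**(b)** Let $\bar C=\int_{[0,1]^d}\nabla^2_{xy}g(0,y)\,dy$ and $\alpha_0=6\log d+7$. We first show that $\bar C$ is an $\alpha_0$-model.

Fix a unit vector $u$, set $s=d^{-2}$, and define $\psi(y)=[g(su,y)-g(0,y)]/s$. Then
$$|\psi(y)-u^\top\phi(y)|\le Ls/2.$$
Let $y\in[0,2]^d$. Apply Lemma 4.1(a), raise the scale from $s$ to $2\sqrt d$, move the base point to $0$, and lower the scale to $1$. For every unit $v$ this gives
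$$|v^\top\nabla\psi(y)-c_1(0;u,v)|\le L\big(1+2\log(2d^{5/2})+2+2\log(2d^{1/2})\big)\le(\alpha_0-1)L.$$
Integrating each partial derivative between opposite faces of the cube gives
$$\Big|\int_{[0,1]^d}v^\top\nabla(\psi-u^\top\phi)\Big|\le\|v\|_1Ls\le L.$$
So $\bar C$ is an $\alpha_0$-model. It follows that $f(y)=\psi(y)-u^\top\bar Cy$ satisfies $\|\nabla f\|\le(2\alpha_0-1)L$ on $[0,2]^d$.

Now put $h=1/d$ and $\ell=\lceil\log(d/\delta)\rceil$. Draw independent uniform points $Y_{ij}\in[0,1]^d$ for $i\le\ell$ and $j\le d$. The estimator is
$$Ce_j=\frac1\ell\sum_{i=1}^\ell\frac{\phi(Y_{ij}+he_j)-\phi(Y_{ij})}h.$$
Let $X_{ij}=[\phi(Y_{ij}+he_j)-\phi(Y_{ij})]/h-\bar Ce_j$. The number $u^\top X_{ij}$ is within $Ls/h=L/d$ of $h^{-1}\int_0^h\partial_jf(Y_{ij}+te_j)\,dt$. As $u$ is arbitrary, $\|X_{ij}\|\le2\alpha_0L$. By Jensen's inequality and $(1+h)^d\le e$,
$$\sum_j\mathbb E(u^\top X_{ij})^2\le2\int_{[0,1+h]^d}\|\nabla f\|^2+\frac{2L^2}d\le24\alpha_0^2L^2.$$

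We use the matrix Chernoff bound [Tro12]. If $Z_k$ are independent positive semidefinite $d\times d$ matrices with $\|Z_k\|\le A$ and $\|\sum_k\mathbb EZ_k\|\le M$, then
$$\Pr\Big[\Big\|\sum_kZ_k\Big\|\ge2M\Big]\le d(e/4)^{M/A}.$$
Apply it to the matrices $X_{ij}X_{ij}^\top$, with $A=4\alpha_0^2L^2$ and $M=24\ell\alpha_0^2L^2$. The failure probability is at most $d(e/4)^{6\ell}\le\delta$. On the complementary event, every unit vector $u$ satisfies
$$\|(C-\bar C)^\top u\|^2\le\frac1\ell\sum_{i,j}(u^\top X_{ij})^2\le48\alpha_0^2L^2.$$
Thus $\|C-\bar C\|\le7\alpha_0L$, and $C$ is an $8\alpha_0$-model. ∎

### A.2 Proof of Lemma 4.4

Write $z,\hat z,z^+$ for one step of (2), and let $P=(1+\tau\lambda)I+\tau K_C$. Since $K_C$ is skew, $\|P^{-1}\|\le1$. Substituting $F(z)=K_Cz+N(z)+\lambda(z-w)$ gives
$$P(\hat z-p)=z-p-\tau\big(N(z)-N(p)\big),\qquad\tau F(\hat z)=z-\hat z+\tau\big(N(\hat z)-N(z)\big).\tag{4}$$
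Suppose that $\|z-p\|\le r$. The first identity and (3) give $\|\hat z-p\|\le3r/2+L\eta/\Lambda\le2r$. The second then gives
$$\|z^+-\hat z\|^2\le\tfrac12\|z-\hat z\|^2+2(L\eta/\Lambda)^2.$$
By strong monotonicity and $\mu/\Lambda\le1/2$,
$$\begin{aligned}\|z^+-p\|^2&=\|z-p\|^2-2\tau\langle F(\hat z),\hat z-p\rangle-\|z-\hat z\|^2+\|z^+-\hat z\|^2\\&\le\|z-p\|^2-\frac\mu\Lambda\big(\|\hat z-p\|^2+\|z-\hat z\|^2\big)+2(L\eta/\Lambda)^2\\&\le\Big(1-\frac\mu{2\Lambda}\Big)\|z-p\|^2+2(L\eta/\Lambda)^2.\end{aligned}$$
Because $2L\eta\le\mu r$, the last expression is at most $r^2$. So the inequality holds at every step. Unrolling it gives the additive term $4L^2\eta^2/(\Lambda\mu)\le2(L\eta/\mu)^2$. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Slow cutoffs and the lower bound in Theorem 3.1

Fix a $C^\infty$ function $H:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $m\ge1$ and $\rho>0$, define on any Euclidean space
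$$\chi_\rho(w)=H\big(m^{-1}\log(\|w\|/\rho)\big).$$
This function equals $0$ for $\|w\|\le\rho$ and $1$ for $\|w\|\ge e^m\rho$. Its gradient has norm $O(1/(m\|w\|))$ and its Hessian has norm $O(1/(m\|w\|^2))$.

By the product rule, there is an absolute constant $c_1\ge1$ with the following property. If $|f(w)|\le M\|w\|^2$ and $\|\nabla f(w)\|\le M\|w\|$ at a point with $\|w\|\ge\rho$, then at that point
$$\|\nabla^2(\chi_\rho f)-\chi_\rho\nabla^2f\|\le c_1M/m.\tag{5}$$
The left side vanishes for $\|w\|\le\rho$. Unless stated otherwise, we set
$$a=2\gamma,\qquad b=\frac{Lm}{9c_1^2},\qquad\theta=1+\frac ab.$$
Note that $a/b\ge1/m$.

*Lower bound in Theorem 3.1.* By scaling, it suffices to treat the unit ball. Take $m=\frac12\log d$, $\rho=d^{-1/2}$ and
$$g(x,y)=a\,x^\top y+b\sum_{i=1}^d\chi_\rho(x_i,y_i)\,x_iy_i.$$
By (5), the Hessian at each point is within $L$ of the Hessian of a bilinear game whose matrix is diagonal with entries at least $a$. So $g\in\mathcal G(L,\gamma)$.

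We have $\xi(0)=0$. The vector $\nabla_xg(0,y)-ay$ vanishes for $y\in\{\pm\rho\}^d$ and equals $be_i$ for $y=e_i$. Suppose that $C$ has error $\Delta$ in the theorem, and put $D=C-aI$. Averaging over signs gives $\|D\|_F^2/d\le\Delta^2$. Each column of $D$ has norm at least $b-\Delta$. Hence $\Delta\ge b/2=\Omega(L\log d)$. ∎

### B.2 Inserting a chain near the critical point

Given orthonormal $u_1,\dots,u_n\in\mathbb R^d$, write from now on $x_i=\langle u_i,x\rangle$ and $y_i=\langle u_i,y\rangle$. For $\beta>0$ let
$$S=b\sum_{i<n}(u_{i+1}u_i^\top-u_iu_{i+1}^\top),\qquad y^\circ=\beta(aI+S)^{-1}u_1,\qquad t=\frac\beta{b\theta^n}.$$

**Lemma B.1.** *For any $a,b>0$ and $\theta=1+a/b$, we have $\|y^\circ\|\le\beta/a$ and $|y_n^\circ|\ge t$. Moreover, $\max\{|y_i^\circ|,|y_{i+1}^\circ|\}\ge t$ for $i<n$.*

*Proof.* The norm bound holds because $S$ is skew. Put $y^\circ_{n+1}=0$. For $j\ge2$, the $j$-th equation reads $y^\circ_{j-1}=y^\circ_{j+1}-(a/b)y^\circ_j$. Going down from $j=n$, the signs alternate, so
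$$|y^\circ_{j-1}|=|y^\circ_{j+1}|+(a/b)|y^\circ_j|.$$
Thus $M_j=\max\{|y^\circ_j|,|y^\circ_{j+1}|\}$ satisfies $M_j\le M_{j-1}\le\theta M_j$. The first equation gives $\beta\le(a+b)M_1\le b\theta^n|y^\circ_n|$. ∎

Let $\mathcal M$ be the convex set of Hessians of the games $x^\top(aI+A)y$ with $A$ skew. Call a $C^\infty$ function *admissible* if its Hessian is everywhere within $L$ of $\mathcal M$. Since $\sigma_{\min}(aI+A)\ge a$, admissible functions belong to $\mathcal G(L,\gamma)$.

A *core* of $g$ is a ball on which, in coordinates $w=(x,y)$ centered at the ball, $g=x^\top(aI+A)y$ with $A$ skew and $\|A\|\le2b$. Its center is the critical point.

Suppose that $g$ is admissible with a core of radius $r$, and work in these centered coordinates. Put $\rho=e^{-m}r$ and $\beta=\min\{a,b\}\rho/2$. Define
$$f(w)=a\,x^\top y-\beta x_1+b\sum_{i<n}\omega_i(w)(x_{i+1}y_i-x_iy_{i+1}),\qquad g^+=f+\chi_\rho\,(g-f).$$
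The *gates* $\omega_i$ are either identically $1$, or are $\chi_\zeta(w_i)$ for some $\zeta>0$, where $w_i=(x_i,y_i,x_{i+1},y_{i+1})\in\mathbb R^4$.

**Lemma B.2.** *The function $g^+$ is admissible and agrees with $g$ outside the old core. Let $r^+=t/2$. If all gates equal $1$ on $\mathbb B((0,y^\circ),r^+)$, then this ball is a core of $g^+$ and lies in the old core. Moreover,*
$$r^+\ge\frac{\rho\,\theta^{-n}}{4m},\qquad\log(r/r^+)\le3m+n\log\theta.\tag{6}$$

*Proof.* Apply (5) to each link of the chain with $M=b$. Each coordinate belongs to at most two links. So $\nabla^2f$ is within $2c_1b/m$ of an element of $\mathcal M$ whose skew matrix has norm at most $2b$.

The function $\tilde f=f-ax^\top y$ therefore satisfies
$$\tilde f(0)=0,\qquad\|\nabla\tilde f(0)\|=\beta\le b\rho/2,\qquad\|\nabla^2\tilde f\|\le(2+2c_1)b.$$
For $\rho\le\|w\|\le r$, it follows that (5) applies to $g-f$ with $M=7c_1b$. By convexity of $\mathcal M$, the Hessian of $g^+$ on the old core is within $(7c_1^2+2c_1)b/m\le L$ of $\mathcal M$. Outside the old core, $\chi_\rho=1$ and $g^+=g$.

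Since $t\le\|y^\circ\|\le\rho/2$, the new ball lies in $\mathbb B(0,\rho)$. On the new ball, $g^+=f=x^\top(aI+S)(y-y^\circ)$. Finally, (6) follows from $\min\{a/b,1\}\ge1/m$ and $\log(4m)\le2m$. ∎

Both remaining proofs start from $g_0=ax^\top y$, with $z_0=0$ and core $B_0=\mathbb B(0,R)$. They apply Lemma B.2 in $J$ phases, producing functions $g_1,\dots,g_J$ with cores $B_1\supset\dots\supset B_J$. If $B_J$ has radius at least $\epsilon R$, then every $\epsilon$-solution for $g_J$ lies in $B_J$. Since $0\notin B_1$, we also have $\|\nabla g_J(0)\|\le aR$.

### B.3 The lower bound in Theorem 3.3

Let $n=\lfloor d/3\rfloor$ and let all gates equal $1$. Count the algorithm's output as one more query.

Each phase answers $n$ queries. When the $s$-th query of the phase arrives, choose $u_s$ orthogonal to $u_1,\dots,u_{s-1}$ and to both blocks of the first $s$ queries of the phase, in centered coordinates. This imposes at most $3s-1<d$ constraints.

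The value and gradient of $g^+$ at the $s$-th query depend on the chain only through $u_1$, $Sx$ and $Sy$. These are determined by $u_1,\dots,u_s$, so the answer is consistent with all later choices. Every query of the phase has $y_n=0$, and so lies outside the new core by Lemma B.1. Later phases therefore do not change its answer. After $J$ phases, none of the $Jn$ queries lies in $B_J$.

Take $q_1=\sqrt{\gamma/(Ld)}$, $\nu=\log(1+q_1)$ and $m=d\nu\ge1$. Since $\nu\ge\min\{q_1,1\}/2$,
$$\theta=1+18c_1^2q_1^2/\nu\le(1+36c_1^2q_1)^2.$$
Thus $\log\theta=O(\nu)$. By (6), each phase shrinks the radius by a factor of at most $e^{c_2d\nu}$, where $c_2$ is an absolute constant. So at least $n\lfloor\log(1/\epsilon)/(c_2d\nu)\rfloor$ queries are needed.

At least $n$ queries are needed as well. To see this, apply the same rule for choosing the $u_s$ to the bilinear game $x^\top((aI+S)y-aRu_1)$, now with $b=na$. Lemma B.1 gives $\|y^\circ\|\le R$ and $|y_n^\circ|\ge R/(en)>R/d\ge\epsilon R$. None of the first $n$ queries is an $\epsilon$-solution.

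The larger of the two bounds is $\Omega(d+\log(1/\epsilon)/\nu)$. ∎

### B.4 The lower bound in Theorem 3.4

Set
$$m=\tfrac1{10}\log d,\qquad n=\max\{1,\lfloor m/\log\theta\rfloor\}.$$
Then $n\le2m^2$ and $m\le2n\log\theta$. Each phase uses an independent, uniformly random orthonormal frame $u_1,\dots,u_n$. Its gates are $\chi_\zeta(w_i)$ with $\zeta=2rd^{-2/5}$, where $r$ is the radius of the current core. All radii are deterministic.

**The gates are open on the new core.** There are no gates if $n=1$. If $n\ge2$, then $\theta^n\le d^{1/10}$. On the new ball, Lemma B.1 and (6) give, for large $d$,
$$\|w_i\|\ge\frac t2\ge\frac{\rho\,d^{-1/10}}{4m}\ge2\rho\,d^{-1/5}=e^m\zeta.$$
So Lemma B.2 applies.

**Points of the new core correlate with $u_n$.** Every such point satisfies
$$\frac{|y_n|}{\|y\|}\ge\frac{|y_n^\circ|}{3\|y^\circ\|}>d^{-2/5}.\tag{7}$$
Indeed, the middle term equals $1/3$ if $n=1$. Otherwise it is at least $(a/b)\theta^{-n}/3\ge d^{-1/10}/(3m)$.

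**A phase usually takes $n$ rounds.** Fix a deterministic algorithm with at most $Q=\exp(d^{1/10})$ queries per round, and count its output as an extra round. Let $T_j$ be the first round in which it queries a point of $B_j$ when run on $g_J$, with $T_j=\infty$ if there is none. Call phase $j$ *bad* if $T_{j-1}<\infty$ and $T_j<T_{j-1}+n$. We show that this has probability at most $1/10$.

Since $g_J=g_j$ outside the closed ball $B_j$, we may compute $T_j$ by running the algorithm on $g_j$. Likewise, $T_{j-1}$ and the queries up to and including that round depend only on the earlier frames. Condition on those frames and suppose that $T_{j-1}<\infty$. Number the rounds starting at $T_{j-1}$ as $s=1,\dots,n$.

Consider a simulated run in which round $s$ is answered using $g_j$ with the links $i\ge s$ of phase $j$ deleted. Those answers involve only $u_1,\dots,u_s$. The queries of round $s$ therefore depend only on $u_1,\dots,u_{s-1}$. Given these vectors, each $u_i$ with $i\ge s$ is uniform on the unit sphere of a subspace of dimension at least $d/2$.

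A uniform unit vector $u$ in dimension $D$ satisfies $\Pr[|\langle u,v\rangle|>\kappa\|v\|]\le2e^{-D\kappa^2/2}$. So, except with probability $4n^2Q\exp(-d^{1/5}/4)\le1/10$, every query of every simulated round $s$ satisfies
$$|x_i|\le d^{-2/5}\|x\|\quad\text{and}\quad|y_i|\le d^{-2/5}\|y\|\qquad\text{for all }i\ge s.$$

On this event, a round-$s$ query in $B_{j-1}$ has $\|w_i\|\le\sqrt2\,rd^{-2/5}<\zeta$ for $s\le i<n$. The deleted links thus vanish in a neighborhood of the query. Outside $B_{j-1}$, both functions equal $g_{j-1}$. By induction on $s$, the simulated and true runs agree, including all derivatives. By (7), none of these queries lies in $B_j$. Hence the phase is not bad.

**Counting phases.** Let $J=\lfloor\log(1/\epsilon)/(7n\log\theta)\rfloor$. By (6) and $m\le2n\log\theta$, the core $B_J$ has radius at least $\epsilon R$.

Suppose that $J\ge1$. By Markov's inequality, with probability at least $4/5$ at most $J/2$ phases are bad, and then $T_J\ge1+nJ/2$. An algorithm with fewer than $nJ/2$ rounds therefore fails with probability at least $4/5$ over the frames. Averaging over the random seed shows that every randomized algorithm with that few rounds fails with this probability on some fixed instance. So the required number of rounds is at least
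$$\frac{nJ}2\ge\frac{\log(1/\epsilon)}{28\log\theta}.$$
Since $a/b=180c_1^2\gamma/(L\log d)$, we have $\log\theta=O\big(\log(1+\gamma/(L\log d))\big)$.

At least one round is always needed, as the two games $ax^\top(y\pm Re_1)$ show. Together these bounds give $\Omega(T)$ when $J\ge1$.

Finally, suppose that $J=0$. If $\log\theta\le m$, then $7n\log\theta\le7m<\log(1/\epsilon)$, which is a contradiction. So $n=1$ and $\log(1/\epsilon)<7\log\theta$. In this case $T=O(1)$, and the one-round bound suffices. ∎
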